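# A converse of the Frank–Wolfe theorem for linear classes of functions

Claude

*Autonomous unpublished manuscript*

Perold's class $\mathcal F$ consists of the continuous functions that, on every nonempty polyhedron, either attain their infimum or tend to $-\infty$ along a halfline. This paper studies the subclasses of $\mathcal F$ that are closed under linear combinations and affine substitutions. Along any halfline, a member of such a subclass is a polynomial of degree at most three plus either $ct^p+O(1)$, with $0<p<1$, or $O(\log^2t)$. Conversely, every function of these forms that is definable in $\mathbf R_{\rm an,exp}$ occurs, up to $o(1)$, in such a subclass consisting of entire functions.

*Key words:* Frank–Wolfe Theorem, Polyhedral Sets, Cubic Programming, Ridge Functions, Regular Variation.

## 1. Introduction

Frank and Wolfe [11] proved that a quadratic program with a finite infimum has a solution. Eaves [10] added that if the infimum is $-\infty$, the objective tends to $-\infty$ along a feasible halfline. Perold [17] asked what distinguishes quadratics in this respect. He introduced the class $\mathcal F$ of continuous functions with both properties, and found a subclass built from concave and norm-coercive functions. He also observed that $\mathcal F$ is closed under affine substitutions but not under addition.

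Cubics are now known to lie in $\mathcal F$. Attainment is due to Andronov, Belousov and Shironin [2] (see Klatte [12]), and the halfline statement is proved in [5, Theorem 5.2]. Other extensions treat convex polynomials [4] and nonpolyhedral sets [13, 15, 16]. A quartic in [11] shows that the degree cannot be raised further. We know of no earlier limitation of this kind that covers arbitrary continuous functions.

Call a class *linear* if, like the quadratics, it is closed under linear combinations and affine substitutions. We show (Theorem 5.1) that along every halfline a member of a linear subclass of $\mathcal F$ has one of the forms
$$q(t)+ct^p+O(1)\quad(0<p<1),\qquad\text{or}\qquad q(t)+O(\log^2t),\tag{1}$$
where $q$ is a polynomial of degree at most three. Thus $e^t$, $t^{3/2}$, $t\log t$, $t/\log t$, $t^{1/2}+\log t$ and $(\log t)^{2+\varepsilon}$ are all excluded. No smoothness is assumed, and the class need not be closed under limits.

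The list (1) cannot be shortened. Every function of either form that is definable in the sense of Section 2 occurs, up to $o(1)$, in a linear subclass of $\mathcal F$ (Theorem 5.3). Examples are $t^3+t^{0.99}$ and $t^2+\log^2t$. The subclass contains all cubics, consists of entire functions, and is dense in the continuous functions for locally uniform convergence.

The obstruction comes from the halfline property. If only attainment is required, every continuous definable function occurs up to $o(1)$, including $t^4$ and $e^t$ (Theorem 5.2).

## 2. Notation and definitions

A *polyhedron* is a nonempty polyhedral convex set, and a *cubic* is a polynomial of degree at most three. Distances are taken in the maximum norm. The letter $C$ denotes constants that may change from line to line.

A function $f$ *descends* on the halfline $\{x+td:t\ge0\}$ if $f(x+td)\to-\infty$. This is the sense in which unboundedness on a halfline is used in the proofs of [17]; see remark (iii) in Section 6. Among continuous functions $f:\mathbf R^n\to\mathbf R$, with $n$ arbitrary, we define two classes:

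- $f\in\mathcal A$ if $f$ attains its infimum on each polyhedron on which it is bounded below;
- $f\in\mathcal H$ if $f$ descends on some halfline of each polyhedron on which it is unbounded below.

Then $\mathcal F=\mathcal A\cap\mathcal H$. Both conditions can be checked after cutting the polyhedron into finitely many polyhedra. Adding a bounded continuous function preserves $\mathcal H$.

Write $\Delta_yu(t)=u(t+y)-u(t)$. For positive integers $N,k$,
$$\Delta_{Ny}^ku(t)=\sum_{0\le i_1,\dots,i_k<N}\Delta_y^ku\bigl(t+(i_1+\dots+i_k)y\bigr).\tag{2}$$
If $u$ is smooth and $y>0$, then $\Delta_y^ku(t)=y^ku^{(k)}(\xi)$ for some $\xi\in(t,t+ky)$.

*Definable* means definable, with parameters, in $\mathbf R_{\rm an,exp}$, the real field with the exponential function and the restrictions of analytic functions to compact boxes. This covers all functions built from algebraic operations, $\exp$ and $\log$. Let $\exp_k$ be the $k$th iterate of $\exp$. We use the following facts [8, 9].

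- **(D1)** A definable function on a halfline is eventually $C^2$, and eventually constant or strictly monotone. Its derivatives are definable.
- **(D2)** A definable family of nonempty sets has a definable selection.
- **(D3)** A definable function on a halfline is eventually bounded by some $\exp_N$.

## 3. Linear classes and some examples

**Definition 3.1.** A *linear class* $\mathcal L$ consists of a linear space of continuous functions on $\mathbf R^n$ for each $n$, such that $f\circ A\in\mathcal L$ whenever $f\in\mathcal L$ and $A$ is an affine map into the domain of $f$.

**Examples 3.2.** (i) The polynomials of degree at most $m$ form a linear class. It lies in $\mathcal F$ exactly when $m\le3$.

(ii) For continuous $\sigma:\mathbf R\to\mathbf R$, let $\mathcal L(\sigma)$ consist of all finite sums
$$q(x)+\sum_ic_i\,\sigma(l_i(x)),\qquad q\text{ cubic},\quad l_i\text{ affine},\quad c_i\in\mathbf R.$$
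This is a linear class. If $\sigma$ is not a polynomial, it is dense in each $C(\mathbf R^n)$ for locally uniform convergence [14].

(iii) We shall use (ii) with the following *model functions* $r$. The first is $r(t)=\max(t,0)^p$ with $0<p<1$. The others vanish for $t\le1$ and equal $R(\log t)$ for $t\ge1$, where
$$\text{(I)}\quad R(s)=\int_0^s\theta(\xi)\,d\xi\qquad\text{or}\qquad\text{(II)}\quad R(s)=\int_0^s(s-\xi)\,\theta(\xi)\,d\xi .$$
Here $\theta\ge0$ is bounded and piecewise continuous, and $\int_0^\infty\theta=\infty$. Taking $\theta=1$ gives $\log t$ and $\frac12\log^2t$. Each model function satisfies $|r(t)-r(t')|\le C|t-t'|^p$ on $\mathbf R$ for some $p<1$. For types I and II we can take $p=\frac12$, since $|r'(t)|\le Ct^{-1/2}$.

## 4. Preliminary results

We begin with two lemmas on cubics. For quadratics, the first follows from [13, Lemma 3.1].

**Lemma 4.1.** *Let $q$ be a cubic, $B$ an affine map bounded on a polyhedron $P$, and $h$ a continuous function. If $q+h\circ B$ is bounded below on $P$, it attains its infimum there.*

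**Proof.** The cubic $q$ is bounded below on $P$. Take a minimizing sequence with $Bx_k\to y$ and $q(x_k)\to\rho$. After cutting $P$ and passing to a subsequence, we may assume that $P$ contains no line and that $z(x)=\|Bx-y\|$ is affine on $P$. It suffices to prove the following for every polyhedron $P$ without lines, every cubic $q$ bounded below on $P$, and every affine $z\ge0$ on $P$:

> If the system $z\le\eta$, $q\le\rho+\eta$ is solvable in $P$ for every $\eta>0$, it is solvable for $\eta=0$.

We use induction on $\dim P$, the case of a point being trivial. Suppose there is no solution for $\eta=0$. By induction, for some $\eta>0$ there is none on any facet. Put $\lambda=\rho+\eta$. For large $M$, the cubic $g=q+Mz$ exceeds $\lambda$ on the relative boundary of $P$.

Let $S=\{x\in P:g(x)<\lambda\}$. A line in the affine hull of $P$ that meets $S$ also meets the relative boundary, so $g$ is not constant on it. On the part of this line in $P$, therefore, $g>\lambda$ at each finite end and $g\to+\infty$ at an infinite end. A nonconstant cubic cannot cross a level four times, so the line meets $S$ in a bounded interval.

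Thus $S$ is convex, relatively open, and contains no halfline. Hence it is bounded. Solutions of the system for sufficiently small positive tolerances lie in $S$. They have a cluster point that solves it for $\eta=0$, a contradiction. ∎

**Lemma 4.2.** *Let $q$ be a cubic bounded below on a polyhedron $P$. There are a finite union $Z$ of polyhedral cones and an $\varepsilon>0$ such that*

(i) *every nonzero $d\in Z$ is the direction of a halfline of $P$ on which $q$ is constant;*

(ii) *$q(x)\ge\varepsilon\operatorname{dist}(x,Z)-C$ on $P$.*

**Proof.** The zeros of a cubic that is nonnegative on a polyhedron $Q$ form a finite union of polyhedra (compare [1] and [3, Lemma 3.2]). Indeed, two zeros in the relative interior of a face are double roots on the line joining them, so the cubic vanishes on that line. The zeros in that relative interior therefore form a convex set, and the cubic vanishes on its affine hull. The zero set in $Q$ is the union of the intersections of these hulls with $Q$.

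Let $K$ be the recession cone of $P$, and write
$$q(x+td)=q(x)+a_1t+a_2t^2+a_3t^3 ,$$
where each $a_j$ is a cubic in $(x,d)$. Put $E_4=P\times K$, and for $j=3,2,1$ let $E_j$ be the zero set of $a_j$ in $E_{j+1}$. Since $q$ is bounded below, $a_j\ge0$ on $E_{j+1}$. Hence each $E_j$ is a finite union of polyhedra. It is also invariant under positive scaling of $d$.

Let $Z$ be the projection of $E_1$ onto the variable $d$. It is a cone and a finite union of polyhedra, so it is the union of their recession cones. It satisfies (i).

The function $\delta=\operatorname{dist}(\cdot,Z)$ is positively homogeneous and piecewise affine. The set $E_2\cap\{\delta(d)=1\}$ is a finite union of polyhedra, on each of which $a_1$ is positive and attains its infimum. By homogeneity, $a_1\ge\varepsilon\delta(d)$ on $E_2$ for some $\varepsilon>0$.

Now $\delta(x+td)\le t\delta(d)+\|x\|$, and $q(x+td)$ grows at least quadratically if $(x,d)\in E_4\setminus E_2$. So $q-\varepsilon\delta$ descends on no halfline of $P$. Being piecewise cubic, it is bounded below. ∎

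**Lemma 4.3.** *If $r$ is a model function, then $\mathcal L(r)\subset\mathcal H$.*

**Proof.** Dropping the constant terms of the $l_i$ changes a member of $\mathcal L(r)$ by a bounded function. So consider $q+T$, where $T=\sum c_i\,r\circ l_i$ and the $l_i$ are linear.

*Claim. If $T$ is unbounded below on a polyhedral cone $K$, then $T(td)\to-\infty$ for some $d\in K$.*

For powers this follows from homogeneity. For types I and II, cut $K$ so that each $l_i$ has constant sign, discard the nonpositive ones, and pass to the image under the others. We may then assume that $K$ lies in the nonnegative orthant and $T(x)=\sum c_ir(x_i)$. Put
$$A(d)=\sum_{d_i>0}c_i,\qquad B(d)=\sum_{d_i>0}c_i\log d_i .$$
For type I, $T(e^sd)=A(d)R(s)+O(1)$. For type II,
$$T(e^sd)=A(d)R(s)+B(d)R'(s)+O(1),$$
where $R'\to\infty$ and $R'^2\le2(\sup\theta)R$. Suppose no $d$ as in the Claim exists. Then $A\ge0$ on $K$, and for type II, $B(d)\ge0$ whenever $A(d)=0$. We show that $T$ is bounded below.

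Let $g_1,\dots,g_n$ generate $K$. Choose $D\ge0$ so that their nonzero coordinates are at least $e^{-D}$ and the coordinates of their sum are at most $e^D$. Write a nonzero $x\in K$ as $\sum_{j\in J}e^{s_j}g_j$, and set
$$\varrho(s)=\min_{j\in J}|s-s_j|,\qquad d(s)=\sum_{s_j>s}e^{s_j}g_j,$$
$$\Psi(s)=\sum_{x_i>e^s}c_i,\qquad\Phi(s)=\int_s^\infty\Psi=\sum_{x_i>e^s}c_i(\log x_i-s).$$
Then $T(x)=\int_0^\infty\theta\Psi$ for type I, and $T(x)=\int_0^\infty\theta\Phi$ for type II. The constants below do not depend on $x$.

If $\varrho=\varrho(s)>D$, then $d=d(s)$ satisfies
$$0\le x_i-d_i\le e^{s-\varrho+D}<e^s,\qquad\text{and}\qquad d_i=0\ \text{ or }\ d_i\ge e^{s+\varrho-D}>e^s.\tag{3}$$
Hence $\Psi(s)=A(d)\ge0$. The set $\{\varrho\le D\}$ has measure at most $2nD$, so the negative part of $\Psi$ has integral at most $C$. This settles type I, and gives $\Phi\ge-C$.

For type II we improve this to $\Phi(s)\ge-Ce^{-2\varrho(s)}$. Only $\varrho>D$ needs attention, and there are two cases.

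- If $A(d)>0$, then $\Psi=A(d)$ on $[s,s+\varrho-D)$, so $\Phi(s)\ge A(d)(\varrho-D)-C$. As $A$ takes finitely many values, this is nonnegative once $\varrho$ exceeds a fixed constant.
- If $A(d)=0$, then (3) gives $\Phi(s)=\sum_{d_i>0}c_i\log x_i\ge B(d)-Ce^{-2\varrho}$, and $B(d)\ge0$.

Since $\int e^{-2\varrho}\le n$, the Claim follows.

Now let $q+T$ be unbounded below on a polyhedron $P$. If $q$ is unbounded below, it descends at least linearly on a halfline, and then so does $q+T$. Otherwise take $Z$ from Lemma 4.2. For $x\in P$ let $z$ be a nearest point of $Z$. Then
$$q(x)+T(x)\ge\varepsilon\|x-z\|-C\|x-z\|^p-C+T(z)\ge T(z)-C .$$
So $T$ is unbounded below on $Z$, and $T(td)\to-\infty$ for some $d\in Z$. Choose a halfline $x+td$ of $P$ on which $q$ is constant. Since $T(x+td)-T(td)$ is bounded, $q+T$ descends on it. ∎

For the rest of this section, $\mathcal L\subset\mathcal H$ is a linear class and $W$ is the space of its members of one variable. Boundedness of such a member refers to $[0,\infty)$, and limits are taken as $t\to+\infty$.

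**Lemma 4.4.** *An unbounded $v\in W$ tends to $+\infty$ or to $-\infty$. For every $u\in W$, the ratio $u/v$ then has a limit in $[-\infty,\infty]$.*

**Proof.** Apply the definition of $\mathcal H$ to $\pm v$ on $[0,\infty)$. If $\liminf u/v<c<\limsup u/v$, then $u-cv$ is unbounded both above and below, contrary to the first assertion. ∎

The next lemma says that unbounded members of $W$ are regularly varying in Karamata's sense [6].

**Lemma 4.5.** *Every unbounded $u\in W$ has an index $p\in[0,\infty)$ such that*
$$u(at+b)/u(t)\to a^p\qquad(a>0,\ b\in\mathbf R).\tag{4}$$
*Moreover $|u(t)|=t^{p+o(1)}$, and each $\Delta_bu$ is bounded or has index $p-1$.*

**Proof.** Assume $u\to+\infty$. For an increasing affine map $g$, let $\kappa(g)=\lim u(g(t))/u(t)$. If $g(t)\ge t$ eventually, then $\kappa(g)\ge1$, since otherwise $u$ would decrease along an orbit of $g$ tending to infinity. Applying this to $g\circ h^{-1}$ shows that $\kappa(g)\ge\kappa(h)$ whenever $g\ge h$ eventually.

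An additive map $(0,\infty)\to[0,\infty]$ is monotone, hence linear with slope in $[0,\infty]$. So there are $p,\lambda\in[0,\infty]$ with $\kappa(at)=a^p$ for $a>1$ and $\kappa(t+b)=e^{\lambda b}$ for $b>0$. If $p<\infty$, monotonicity of $\kappa$ gives (4). Suppose $p=\infty$, so that $\kappa(at+b)=\infty$ for all $a>1$.

*Case 1: $\lambda=0$ or $\lambda=\infty$.* On the quadrant $x,y\ge0$ consider
$$G(x,y)=u(x+2y)-16u(x+y)+16u(x).$$
On a halfline where $y\to\infty$, the first term dominates. It also dominates if $y>0$ is constant and $\lambda=\infty$. On the remaining halflines $G\sim u(x)$. Since $G\in\mathcal H$, we get $G\ge-C$.

For large $k$ let $t_k$ be the least $t\ge0$ with $u(t)=2^k$, and put $y_k=t_{k+1}-t_k>0$. Evaluating $G$ at $(t_k,y_k)$ gives
$$u(t_{k+1}+y_k)\ge2^{k+4}-C\ge2^{k+3}.$$
Hence $y_{k+2}\le y_k-y_{k+1}$, so $\sum y_k<\infty$. This contradicts $t_k\to\infty$.

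*Case 2: $0<\lambda<\infty$.* For $x\ge0$ and $y,s,s'\in[0,2]$ consider
$$G=\Delta_y^2u(3x+s)-\Delta_yu(2x+s').$$
On a halfline only $x$ varies. There $G=0$ if $y=0$, and otherwise $G\sim(e^{\lambda y}-1)^2u(3x+s)$. So $G\ge-C$. Set $y=1/N$ and average over the values of $s,s'$ occurring in (2). This gives
$$N^{-2}\Delta_1^2u(3x)-N^{-1}\Delta_1u(2x)\ge-C .$$
Take $N=\lceil e^{3\lambda x/2}\rceil$. As $u(t)=e^{\lambda t+o(t)}$, the left side is $e^{o(x)}-e^{\lambda x/2+o(x)}$, a contradiction.

This proves (4), and iterating it with $a=2$ gives $|u|=t^{p+o(1)}$. If $b>0$ and $\Delta_bu$ is unbounded of index $p'$, summation gives $|u(nb)|=n^{p'+1+o(1)}$, so $p'=p-1$. The case $b<0$ follows by translation. ∎

**Lemma 4.6.** *Let $u\in W$ have index $p>0$. Suppose $v(t)=u(2t)-2^pu(t)$ is $O(t^{p'})$ with $0\le p'<p$. Then for some $c\ne0$,*
$$u(t)=ct^p-\sum_{n\ge0}2^{-(n+1)p}v(2^nt)\qquad(t>0).$$

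**Proof.** By telescoping, $2^{-np}u(2^nt)$ converges to $u(t)$ plus the series. By (4) the limit has the form $ct^p$. The series is $O(t^{p'})$, so $c\ne0$. ∎

The last lemma limits the growth rates that can coexist in $W$.

**Lemma 4.7.** *Let $u,v\in W$, with $v$ unbounded and $u=o(t^k)$ for an integer $k\ge1$. Suppose the limits*
$$\lim_{t\to\infty}\frac{\Delta^k_{ct+b'}u(t+b)}{v(t)}\qquad(0<c\le1;\ b,b'\in\mathbf R)\tag{5}$$
*are all positive. Then every $w\in W$ with $w=o(v)$ is bounded.*

**Proof.** Changing the signs of both $u$ and $v$ if necessary, assume $v\to+\infty$. Suppose $w$ is unbounded, say $w\to+\infty$.

Fix $y\ge0$. By (2), $N^{-k}\Delta^k_{Ny}u(N)$ is a mean of values of $\Delta_y^ku$ on $[N,\infty)$, and it tends to zero. Hence
$$\liminf_{x\to\infty}\Delta_y^ku(x)\le0\le\limsup_{x\to\infty}\Delta_y^ku(x).\tag{6}$$
Consider $G(x,y)=\Delta_y^ku(x)-w(y)$ on $\{0\le y\le x\}$. By (6), it does not descend on a halfline where $y$ is constant. On every other halfline it tends to $+\infty$, by (5) and by (4) applied to $w$. So $w(y)\le C+\Delta^k_yu(x)$ whenever $0\le y\le x$. Now (6) gives $w(y)\le C$, a contradiction. ∎

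## 5. Proofs of the main results

**Theorem 5.1.** *Let $\mathcal L$ be a linear class contained in $\mathcal H$, for instance one contained in $\mathcal F$. For every $f\in\mathcal L$ and all $x,d$, the function $f(x+td)$ has one of the forms (1) as $t\to+\infty$.*

**Proof.** The function $u(t)=f(x+td)$ lies in $W$. We may assume it is unbounded, of index $p$. We first prove (1) for all members of $W$ with no bound on the degree of $q$.

*Step 1: $p$ is not an integer.* Take $v=u$ and $k=\lfloor p\rfloor+1$. By (4), the limit (5) is the $k$th difference of $a^p$ at $a=1$ with step $c$, which is positive. Lemma 4.7 shows that
$$\text{every }w\in W\text{ with }w=o(u)\text{ is bounded.}\tag{7}$$
In particular $\Delta_1u$ is bounded, so $u=O(t)$ and $p<1$. Also $u(2t)-2^pu(t)$ is bounded, so $u=ct^p+O(1)$ by Lemma 4.6.

*Step 2: $p=m$ is an integer.* Put $v(t)=u(2t)-2^mu(t)$, which is $o(u)$. We claim:
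$$\text{if }v\text{ is unbounded of index }m,\text{ then }\Delta_1u\text{ and }v(2t)-2^mv(t)\text{ are bounded.}\tag{8}$$
The proof uses a second-order expansion of de Haan's type [6, Chapter 3]. Changing the sign of $u$ if necessary, assume $v\to+\infty$. Put $U(s)=e^{-ms}u(e^s)$ and $\alpha=\log2$. Then $\Delta_\alpha U$ is eventually positive, and by Lemma 4.4 the limit
$$\psi(\beta)=\lim_{s\to\infty}\Delta_\beta U(s)/\Delta_\alpha U(s)$$
exists in $[-\infty,\infty]$ for each $\beta>0$. The identity
$$\int_s^{s+\alpha}\Delta_\beta U=\int_s^{s+\beta}\Delta_\alpha U$$
shows that $\psi\ge0$. Since $v$ has index $m$, we have $\Delta_\alpha U(s+\beta)\sim\Delta_\alpha U(s)$, so $\psi$ is additive. Therefore $\psi(\beta)=\beta/\alpha$.

By Lemma 4.5, $\Delta_bu=o(v)$ for every $b$. It follows that for $a\ge1$,
$$u(at+b)=a^mu(t)+\Bigl(\frac{a^m\log a}{2^m\log2}+o(1)\Bigr)v(t).$$
Insert this in (5) with $k=m+1$. The terms $a^mu(t)$ cancel exactly. The $k$th derivative of $a^m\log a$ is $m!/a$, so the limits are positive. Lemma 4.7 now gives (8).

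If $m=0$, then $v$ is bounded or has index $0$. In both cases $v(2t)-v(t)$ is bounded. Hence $v=O(\log t)$ and $u=O(\log^2t)$.

If $m\ge1$, then $v$ cannot have index $m$. Otherwise (8) and Lemma 4.6 would give $u=O(t)$ and $v\sim ct^m$ with $c\ne0$, contrary to $v=o(u)$. So by Step 1 and induction on $m$, the function $v$ has a form (1) with a polynomial of degree less than $m$. Summing the series of Lemma 4.6 term by term gives the same form for $u$, with a polynomial of degree $m$.

*Step 3: the degree is at most three.* We now have $u=q+o(t)$. Suppose $\deg q\ge4$. The span of the polynomials $q(ax+by+c)$ with $a,b,c\ge0$ contains $(ax+by)^j$ for $j\le4$, as one sees by taking differences in $c$. It therefore contains every quartic in $(x,y)$. So $\mathcal L$ has a member that equals
$$(y-x^2)^2-y+o(x+y)$$
on the quadrant $x,y\ge0$. (The quartic is a standard example; compare [5].) This member tends to $+\infty$ on every halfline of the quadrant and to $-\infty$ along $y=x^2$. That contradicts $\mathcal L\subset\mathcal H$. ∎

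Lemma 4.3 does not yet show that (1) is sharp in $\mathcal F$, because attainment fails for $\sqrt{t+1}-\sqrt t$ on $[0,\infty)$. We restore attainment by adding thin, widely spaced spikes. A single perturbation serves for all members of the class and all polyhedra.

**Theorem 5.2.** *Let $\sigma:\mathbf R\to\mathbf R$ be continuous and definable. There is a nonpolynomial entire function $\tau$, real on $\mathbf R$, such that $\tau-\sigma\to0$ at $\pm\infty$ and $\mathcal L(\tau)\subset\mathcal A$.*

**Proof.** Put $b_1=2$ and $b_{k+1}=\exp_k(b_k+1)+1$. Choose $z_k=\pm b_k$ and $h_k=\pm1/k$ so that each of the four sign patterns occurs infinitely often. Let $J_k$ be the interval with centre $z_k$ and radius $1/\exp_k(b_k)$. Let $w$ be the continuous function that vanishes outside these intervals, equals $h_k$ at $z_k$, and is affine on each half of $J_k$.

Carleman's theorem [7] says that a continuous function on $\mathbf R$ can be approximated by an entire function within any positive continuous tolerance. So there is an entire $\tau$, which we may take real on $\mathbf R$, with
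$$|\tau(t)-\sigma(t)-w(t)|\le1/(1+t^2)\qquad(t\in\mathbf R).$$
The difference $\tau-\sigma$ tends to zero and takes both signs at arbitrarily large points. By (D1), $\tau$ is not a polynomial.

Let $G=q+\sum c_i\,\tau\circ l_i$ have finite infimum $\rho$ on a polyhedron $P$. Choose a minimizing sequence along which $|l_i|\to\infty$ for $i$ in some set $I$, and $|l_i|\le M$ for $i\notin I$. On $P'=P\cap\{|l_i|\le M,\ i\notin I\}$ the function
$$\tilde G=q+\sum_{i\notin I}c_i\,\tau\circ l_i+\sum_{i\in I}c_i\,\sigma\circ l_i$$
is definable, and it tends to $\rho$ along the sequence. By (D2) there is a definable $\gamma:[1,\infty)\to P'$ such that, with $u_i=l_i\circ\gamma$,
$$|\tilde G(\gamma(s))-\rho|\le1/s,\qquad|u_i(s)|\ge s\quad(i\in I).$$
By (D1), any two $u_i$ are eventually equal or eventually distinct. Partition $I$ into blocks according to eventual equality.

Suppose first that the $c_i$ sum to zero on every block. Let $P''$ be the part of $P'$ where $l_i=l_j$ for all $i,j$ in a common block. It contains $\gamma(s)$ for large $s$, and on it
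$$G=\tilde G=q+\sum_{i\notin I}c_i\,\tau\circ l_i .$$
So $G$ has infimum $\rho$ on $P''$, and attains it by Lemma 4.1.

It remains to exclude a block with sum $c\ne0$. Let $u$ be its common function. By (D1), $t=|u(s)|$ is eventually a continuous, strictly increasing function of $s$, with definable inverse. By (D3) there is an $N$ such that for large $s$, and all $j\in I$ outside the block,
$$t\le\exp_N(s),\qquad|u_j(s)|\le\exp_N(t),\qquad|u_j(s)-u(s)|>1/\exp_N(t).$$

Take a large $k>N$ for which $z_k$ has the eventual sign of $u$ and $ch_k<0$. Choose $s$ with $u(s)=z_k$, so that $t=b_k$. The first inequality gives $|u_j(s)|\ge s>b_{k-1}+1$. The second gives $|u_j(s)|<b_{k+1}-1$. The third gives $u_j(s)\notin J_k$. Hence $w(u_j(s))=0$, and
$$G(\gamma(s))\le\rho+\frac1s+\frac{\sum|c_i|}{1+s^2}-\frac{|c|}k .$$
Since $s>b_{k-1}\ge2^{k-1}$, the right side is less than $\rho$ for large $k$. This is a contradiction. ∎

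**Theorem 5.3.** *Let $\varphi$ be a definable function of one of the forms (1). There is a nonpolynomial entire function $\tau$ such that $\mathcal L(\tau)\subset\mathcal F$ and some member of $\mathcal L(\tau)$ equals $\varphi(t)+o(1)$ as $t\to+\infty$.*

**Proof.** We first write $\varphi=q+cr+o(1)$, with $q$ cubic and $r$ a definable model function. A bounded definable function converges. So the only case to consider is the second form in (1) with an unbounded remainder.

Choose the sign so that $R_0(s)=\pm(\varphi-q)(e^s)$ tends to $+\infty$. By (D1), on some $[s_0,\infty)$ with $s_0>0$, both $R_0'$ and $R_0''$ are continuous, monotone and of constant sign, and $R_0'>0$.

- If $R_0'$ is bounded, use type I with $\theta=R_0'$ on $[s_0,\infty)$ and $\theta=0$ before $s_0$.
- Otherwise $R_0''$ is positive, and it is bounded because $R_0=O(s^2)$. Use type II with $\theta=R_0''$ on $[s_0,\infty)$ and $\theta=R_0'(s_0)/s_0$ before $s_0$.

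In both cases $R$ is definable and $R-R_0$ is eventually constant. We absorb this constant in $q$.

Now apply Theorem 5.2 to $\sigma=r$, obtaining $\mathcal L(\tau)\subset\mathcal A$. Each member of $\mathcal L(\tau)$ differs by a bounded function from a member of $\mathcal L(r)$. So $\mathcal L(\tau)\subset\mathcal H$ by Lemma 4.3. Finally, $q+c\tau=\varphi+o(1)$. ∎

## 6. Concluding remarks

(i) *$\mathcal F$ has no largest linear subclass.* For each $p\in(0,1)$, Theorem 5.3 gives a linear subclass with a member $t^p+o(1)$. By (7), no linear subclass contains such members for two values of $p$. By Zorn's lemma, $\mathcal F$ has at least continuum many maximal linear subclasses that contain all cubics.

(ii) *The error $o(1)$ in Theorem 5.3 cannot be removed.* Let $u$ be a definable member, in one variable, of a linear subclass of $\mathcal F$. By Theorem 5.1, $u=q+r$ with $r=o(t)$. By (D1), $r'\to0$, so $\Delta_1^4u\to0$. This difference eventually has constant sign, and $\pm\Delta_1^4u\in\mathcal A$, so it eventually vanishes. Thus $u$ agrees with a cubic at all large integers, and by (D1) for all large $t$.

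Two consequences follow. First, a definable real analytic member of a linear subclass of $\mathcal F$ is cubic on every line, and hence is a cubic. Second, for continuous definable $\sigma$, we have $\mathcal L(\sigma)\subset\mathcal F$ if and only if $\sigma$ agrees with a cubic near $+\infty$ and with a cubic near $-\infty$. For sufficiency, cut the polyhedron along the hyperplanes $l_i=\pm M$ with $M$ large. On each piece the function has the form treated in Lemma 4.1 and differs from a cubic by a bounded function.

(iii) *Convergence to $-\infty$ on the halfline is essential.* Suppose only $\liminf f(x+td)=-\infty$ were required. Take $w$ as in the proof of Theorem 5.2, but with $|h_k|\ge b_k^4$. Given a member of $\mathcal L(w)$ and a polyhedron $P$, merge the $l_i$ that coincide on $P$ and delete zero terms.

If all remaining $l_i$ are bounded on $P$, the last argument in (ii) applies. Otherwise $P$ has a halfline on which the $l_i$ are distinct functions and one of them, say $l_1$, is not constant. At its points with $l_1=z_k$, the member equals $c_1h_k+O(b_k^3)$, so it is unbounded below there. The weaker requirement therefore allows arbitrarily fast growth.

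(iv) Theorem 5.3 needs some regularity hypothesis: $\sin t\,\log t$ has the second form in (1) but is excluded by Lemma 4.4. Also, Theorem 5.1 treats one halfline at a time. We do not know whether every member of a linear subclass of $\mathcal F$ satisfies a uniform bound $|f(x)|\le C(1+\|x\|^3)$.
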